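# On Diffusion Training Objectives Whose Empirical Optimum Generalizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact minimizer of the empirical denoising loss memorizes its training set. Yi, Sun and Li (2023) quantified this by the mutual information between a generated sample and the training set, and proposed to repair it by changing the objective while keeping its population optimum. We determine when such a repair is possible. We allow any loss that reads $k$ training points at a time and whose population excess loss is comparable to score matching with weight $t^\gamma$ at noise variance $t$. With $k=1$ the empirical optimum always memorizes. For every fixed $k\ge2$, an objective whose empirical optimum generalizes along the whole reverse process exists if and only if $\gamma>d/2$, where $d$ is the dimension. A convex one exists if and only if $\gamma>d$. Below these thresholds the information grows at least logarithmically in the sample size, and the optimal coefficients are $d/(2\gamma)-1$ and $d/\gamma-1$. The lower bounds follow from a dimension-free rigidity theorem for mini-batch objectives. The upper bounds come from two-point objectives that do not depend on the sample size.

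## 1 Introduction

A diffusion model (Ho et al., 2020; Song et al., 2021b) is trained by a regression whose population optimum is the score of the noised data. Its empirical optimum is the score of the noised training set, and sampling with that score returns training points. Yi et al. (2023) defined the generalization error of a generator as the mutual information between its output and the training set. They attributed the success of trained networks to optimization bias. They also proposed a second objective, meant to keep the population optimum while having a harmless empirical optimum.

Their proposal suggests a question that, to our knowledge, has not been studied. *Which objectives with the correct population behavior have an empirical optimum that generalizes?* The minimization is over all functions, so neither the architecture nor the optimizer can help. We consider arbitrary losses on mini-batches of $k$ out of $n$ training points. We call a loss *faithful* if its population excess loss is within a constant factor of score matching with weight $t^\gamma$.

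We first show that faithful objectives are rigid. Their empirical optima lie within squared distance $O(1/n)$ of the memorizing score, and within $O(1/n^2)$ if the loss is convex. We then show that this small freedom can be used almost completely. A two-point loss can distinguish a sample from a population, and this lets its optimum switch itself off at small noise levels. The two results match:

| Faithful objective | Generalization is possible | Optimal coefficient of $\log n$ in the information |
|---|---|---|
| $k=1$ | never | information is infinite |
| $k\ge2$ | iff $\gamma>d/2$ | $(d/(2\gamma)-1)_+$ |
| $k\ge2$, convex | iff $\gamma>d$ | $(d/\gamma-1)_+$ |

Thus the repair is possible in principle, even with a convex loss, and two points are necessary and sufficient. For objectives comparable to noise prediction ($\gamma=1$), it is impossible in every dimension $d\ge2$.

The table refers to stochastic samplers and to the largest information over stopping times. The upper bounds also cover the deterministic sampler and the final sample. Below the thresholds, so do the lower bounds when the model obeys mild derivative bounds. We work on the torus to avoid tail estimates, although the rigidity theorem does not need this.

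## 2 Related Work

**Memorization of the empirical optimum.** Pidstrigach (2022), Yi et al. (2023) and Baptista et al. (2025) study memorization by the minimizer of the standard loss. Farghly et al. (2026) study why overfitting this loss is not benign. Known remedies add a penalty (Baptista et al., 2025), smooth the score (Scarvelis et al., 2023), train on noisy copies of the data (Shah et al., 2025), or rely on the model class and training dynamics (Latourelle-Vigeant et al., 2026). These works analyze particular procedures. Our lower bounds hold for all faithful objectives at once, and our construction leaves the population optimum unchanged.

**Losses on several observations.** Casalaina-Martin et al. (2017) and Frongillo et al. (2022) study which population quantities such losses elicit. Xu et al. (2023) use batch-dependent targets to reduce the variance of diffusion training. We ask instead how far the unrestricted empirical minimizer can move.

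Several of our tools are borrowed. Extrapolation in the reciprocal sample size underlies the generalized jackknife (Schucany et al., 1971). Controlling it by Markov's polynomial inequality follows Chen et al. (2024). The effect of deleting diagonal terms is familiar from cross-validation (Rudemo, 1982) and kernel tests (Gretton et al., 2012). Our sampler estimates use Girsanov's theorem as in Song et al. (2021a), and an interpolation argument as in Huang et al. (2024).

## 3 Training Objectives of Diffusion Model

### 3.1 Revisiting Denoising Score Matching

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\varphi_t$ be the density of $\sqrt t\,\xi \bmod \mathbb Z^d$ for $\xi\sim\mathcal N(0,I)$. For a probability measure $\mu$, write $\mu_t=\mu*\varphi_t$ and $s^\mu(y,t)=\nabla\log\mu_t(y)$. We write $x$ in place of $\delta_x$ in subscripts and superscripts.

The training set $S=(x_1,\dots,x_n)$ is i.i.d. from a bounded density $p$. Its empirical measure is $P_n$. We put $p_t=p*\varphi_t$, $p_{n,t}=P_n*\varphi_t$ and $s^n=s^{P_n}$.

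A *model* is a Borel map $f:\mathbb T\times(0,1]\to\mathbb R^d$ that is bounded on $\mathbb T\times[t,1]$ for each $t>0$. Models equal almost everywhere are identified. Fix $\gamma>0$ and set

$$\|f\|_\mu^2=\int_0^1t^\gamma\int|f(y,t)|^2\mu_t(y)\,dy\,dt,\qquad J(f,\mu)=\int\|f-s^x\|_x^2\,\mu(dx).$$

Both quantities are linear in $\mu$. The functional $J$ is the usual denoising loss: up to an additive constant, $\gamma=1$ is noise prediction and $\gamma=2$ is data prediction. The identity of Vincent (2011) gives

$$J(f,\mu)=\|f-s^\mu\|_\mu^2+J(s^\mu,\mu),\qquad J(s^\mu,\mu)\le J(0,\mu)\le d/\gamma. \tag{1}$$

We write $J^*=J(s^n,P_n)$ for the smallest training loss.

The sampler starts from $y_1\sim p_1$, independent of $S$. This is the usual idealization that the terminal law is known. As $t$ decreases, it follows

$$dy_t=\tfrac{1+\eta}{2}f(y_t,t)\,|dt|+\sqrt\eta\,dW_t,\qquad \eta\in[0,1].$$

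The cases $\eta=1$ and $\eta=0$ are the continuous-time DDPM and DDIM samplers. Let $q_t$ be the density of $y_t$ given $S$, and define

$$\mathcal I_n=\sup_{0<t\le1}I(y_t;S),\qquad \mathcal E_n=\sup_{0<t\le1}\mathbb E\|q_t-p_t\|_1 .$$

These are the information measure of Yi et al. and their excess risk for test functions bounded by one, each at the worst stopping time. We say that the model *generalizes* if both tend to zero.

### 3.2 Multi-Point Objectives

**Definition 1.** A *$k$-point objective* is a function $\ell(f;x_1,\dots,x_k)\in(-\infty,\infty]$ that, for each model $f$, is Borel and bounded below in the points. Its population and training losses are

$$L(f,\mu)=\int\ell(f;\cdot)\,d\mu^{\otimes k},\qquad U_S(f)=\frac{(n-k)!}{n!}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\ell(f;x_{i_1},\dots,x_{i_k}).$$

An *empirical optimum* minimizes $U_S$ over all models with $\|f\|_{P_n}<\infty$. The objective is *convex* if $\ell$ is convex in $f$. It is *proper* if $s^\mu$ is the unique minimizer of $L(\cdot,\mu)$ for every $\mu$. It is *$(\gamma,\Lambda)$-faithful* if, for all $\mu$ and $f$, $L(s^\mu,\mu)$ is finite and

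$$\Lambda^{-1}\|f-s^\mu\|_\mu^2\le L(f,\mu)-L(s^\mu,\mu)\le\Lambda\|f-s^\mu\|_\mu^2 .$$

The training loss is the expected loss of a mini-batch drawn without replacement. Any freshly drawn noise is averaged inside $\ell$. Every faithful objective is proper.

**Proposition 1.** *The empirical optimum of a proper one-point objective is $s^n$. For every $\eta$, it has $\mathcal I_n=\infty$ and $\mathcal E_n=2$.*

This elementary observation is proved in Appendix A. Its first assertion applies equally to the objective of Yi et al., which predicts an intermediate noisy state, whenever that state is redrawn during training. Their closed-form optimum instead treats the noisy states as frozen, and that variant is outside Definition 1.

## 4 Faithful Objectives Inherit Memorization

For $k\ge2$, the training loss differs from $L(\cdot,P_n)$, so the optimum can move. The following theorem bounds the movement without any continuity assumption on $\ell$.

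**Theorem 1 (Rigidity).** *Let $\ell$ be a $(\gamma,\Lambda)$-faithful $k$-point objective, and suppose $\kappa:=8k^4\Lambda^2/n\le1/8$. Let $S$ be any training set, and let $f$ satisfy $\|f\|_{P_n}<\infty$ and $U_S(f)\le U_S(s^n)+\varepsilon$ with $\varepsilon\ge0$. Then*

$$\|f-s^n\|_{P_n}^2\le2\kappa J^*+2\Lambda\varepsilon .$$

*If $\ell$ is convex, then $\|f-s^n\|_{P_n}^2\le64\kappa^2J^*+4\Lambda\varepsilon$.*

The proof is in Appendix B.1. About the diffusion, it uses only the identity in (1) and linearity in $\mu$. It therefore also holds on $\mathbb R^d$, for any discrete or continuous noise schedule with finite denoising loss.

Next we turn rigidity into a statement about generated data. Call a sequence of models *tame* if they are $C^2$ in $y$ and

$$|\nabla_y^jf(y,t)|\le K_n\,t^{-(j+1)/2},\qquad j=0,1,2,$$

for deterministic $1\le K_n=n^{o(1)}$. This says that the predicted noise and its first two derivatives, measured at the noise scale, are subpolynomial in $n$.

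**Theorem 2.** *Fix $k,\Lambda,C_0$. For each $n$, take a $(\gamma,\Lambda)$-faithful $k$-point objective. Put $r=2$ if these objectives are convex and $r=1$ otherwise. Let $\hat f$ depend measurably on $S$, with $\|\hat f\|_{P_n}<\infty$ and $U_S(\hat f)\le U_S(s^n)+C_0n^{-r}$.*

1. *If $\eta>0$ and $\gamma\le rd/2$, then $\liminf\mathcal I_n>0$ and $\liminf\mathcal E_n>0$.*
2. *If $\eta>0$ and $\gamma<rd/2$, then $\mathcal E_n\to2$ and*
$$\mathcal I_n\ge\Big(\frac{rd}{2\gamma}-1-o(1)\Big)\log n .$$
3. *If $\gamma<rd/2$ and $\hat f$ is tame, then for every $\eta\in[0,1]$ the same lower bound holds for $I(y_0;S)$. Moreover, for every $\epsilon>0$,*
$$\mathbb P\big(\operatorname{dist}(y_0,S)\le n^{-r/(2\gamma)+\epsilon}\big)\to1 .$$

The proof is in Appendix B.2, where we also exhibit tame models meeting the hypothesis. Every empirical optimum satisfies the condition on $U_S$. For noise prediction in dimension $d\ge3$, part 3 places the output within about $n^{-1/2}$ of a training point. A fresh observation is typically at distance of order at least $n^{-1/d}$.

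## 5 A Second Training Point Enables Generalization

We now construct objectives that match Theorem 2. Let $\Omega=\mathbb T\times[1/2,1]$ be the high-noise region, and let $\|\cdot\|_\Omega$ be its unweighted $L^2$ norm. Writing $f^{(1)}$ for the first coordinate of $f$, define

$$a(f)=\int_\Omega f^{(1)}\,dy\,dt,\qquad u_t(f,x)=t\int\langle f(y,t),\nabla\varphi_t(y-x)\rangle\,dy,$$

$$G(f;x,x')=\int_\Omega\langle f-s^x,f-s^{x'}\rangle\,\varphi_t(y-x)\varphi_t(y-x')\,dy\,dt .$$

The functional $a$ vanishes on every score, because a gradient on $\mathbb T$ has mean zero. The term $u_t$ is the cross term of the denoising loss:

$$\|f-s^x\|_x^2=\|f\|_x^2-2\int_0^1t^{\gamma-1}u_t(f,x)\,dt+\|s^x\|_x^2. \tag{2}$$

The population average of $G$ is a square:

$$\iint G(f;x,x')\,\mu(dx)\mu(dx')=\int_\Omega|f-s^\mu|^2\mu_t^2\,dy\,dt. \tag{3}$$

At $f=s^n$, however, the average of $G$ over *distinct* training points is negative and of order $1/n$. A term $a(f)G$ therefore pushes $a(f)$ slightly above zero on a sample, and never on a population. We use this signal to cancel the cross term in (2) at small noise.

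Given $\alpha>1/\gamma$, choose $b\in(0,1]$ and $\beta\in(0,\gamma/2)$ with $\alpha\beta(2-b)=1$. Take $b=1$ if $\alpha>2/\gamma$. Let $R=\sup_\mu\|s^\mu\|_\Omega<\infty$, and fix three smooth functions:

- $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $\zeta:\mathbb R\to[0,1]$, compactly supported and equal to $1$ on $[0,(R+1)^2]$;
- $\sigma:\mathbb R\to\mathbb R$, compactly supported, with $\sigma(u)=u$ on $[-1,1]$.

Put $\psi(a)=\operatorname{sign}(a)|a|^b$ and $M_t=M\log(e/t)$. The objective is

$$\ell(f;x,x')=\|f-s^x\|_x^2+A(f,x)+B(f;x,x'), \tag{4}$$

where

$$A(f,x)=2\int_0^{t_0}t^{\gamma-1}\chi\big(a(f)t^{-\beta}\big)\,M_t\,\sigma\Big(\frac{u_t(f,x)}{M_t}\Big)dt,$$

$$B(f;x,x')=\delta\,\zeta(\|f\|_\Omega^2)\,\psi(a(f))\,G(f;x,x').$$

The truncations $\sigma$ and $\zeta$ give global control of the loss. They are inactive at its optimum.

**Proposition 2.** *For every $\Lambda>1$ there are $M,t_0,\delta$, depending only on $d,\gamma,\alpha,\Lambda$, such that (4) is $(\gamma,\Lambda)$-faithful, and is convex when $b=1$.*

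*For all large $n$, empirical optima exist. Each has the form*

$$\hat f(y,t)=\big(1-\chi((\tau/t)^\beta)\big)s^n(y,t)\qquad\text{for }t<1/2,$$

*and satisfies $|\hat f-s^n|+|\nabla_y(\hat f-s^n)|\le Cn^{-1/2}$ on $\Omega$. Here*

$$cV^mn^{-\alpha}\le\tau\le Cn^{-\alpha},\qquad V=\frac1{n^2}\sum_{i,j}|z(x_i)-z(x_j)|^2,\qquad z(x)=e^{2\pi \mathrm i x^{(1)}},$$

*with positive constants $c,C,m$ independent of $n$ and $S$.*

Thus the optimum vanishes below noise variance of order $n^{-\alpha}$, although $n$ does not appear in the objective. This leads to the following guarantee.

**Theorem 3.** *Let $\alpha>1/\gamma$ and $\eta\in[0,1]$, and sample with any measurably chosen empirical optimum of (4). Then*

$$\mathcal I_n\le(\alpha d/2-1)_+\log n+O(1).$$

*If $\alpha<2/d$, then $\mathcal I_n\to0$ and $\mathcal E_n\to0$. If, in addition, $p$ is Hölder of order $\nu\in(0,2]$, then*

$$\mathcal E_n\le C\big(n^{(\alpha d-2)/4}+n^{-\alpha\nu/2}\big).$$

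*These bounds also hold at $t=0$.*

Both results are proved in Appendix C. Taking $\alpha=2/(2\nu+d)$ gives the classical minimax rate $n^{-\nu/(2\nu+d)}$. This choice is available when $\gamma>\nu+d/2$, and with a convex objective when $\gamma>2\nu+d$.

A two-point objective is also a $k$-point objective that ignores its other arguments. Letting $\alpha$ decrease to $1/\gamma$, or to $2/\gamma$ in the convex case, and comparing with Theorem 2 gives the characterization.

**Corollary 1.** *Fix $k\ge2$, $\Lambda>1$, $\eta>0$ and any bounded density $p$. Some $(\gamma,\Lambda)$-faithful $k$-point objective has a generalizing empirical optimum if and only if $\gamma>d/2$. Over these objectives and their empirical optima,*

$$\inf\ \limsup_{n\to\infty}\frac{\mathcal I_n}{\log n}=\Big(\frac d{2\gamma}-1\Big)_+ .$$

*For convex objectives, the condition is $\gamma>d$ and the infimum is $(d/\gamma-1)_+$.*

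## 6 Conclusion

A diffusion objective can have the true score as its population optimum and still have an unrestricted empirical optimum that generalizes. It must couple at least two training points, and a faithful one must discount small noise levels by an exponent that grows linearly with the dimension. Our construction establishes existence and is not offered as a practical loss. For the standard weightings in high dimension, the lower bounds support the view of Yi et al. that generalization depends on a bias in the model or its optimization. Objectives with frozen auxiliary noise, and lower bounds for the final sample or the deterministic sampler without tameness, are not treated here.

## A Proofs in Section 3

Throughout the appendices, $c$ and $C$ are positive constants independent of $n,S,t,\mu$. For $t\le1$ we use the standard bounds

$$\|\nabla^j\varphi_t\|_1\le Ct^{-j/2},\qquad \|\varphi_t\|_\infty\asymp\|\varphi_t\|_2^2\asymp t^{-d/2}.$$

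On $\Omega$, uniformly in $\mu$, we have $c\le\mu_t\le C$, and each spatial derivative of $\mu_t$ is bounded.

Tweedie's formula reads $\sqrt t\,s^\mu(y,t)=-\mathbb E[\xi\mid x+\sqrt t\xi=y]$, where $x\sim\mu$ and the equality is in $\mathbb T$. Also $t\,\nabla\cdot s^\mu=\operatorname{tr}\operatorname{Cov}(\xi\mid y)-d$. With Jensen's inequality, these give

$$\int|s^\mu|^2\mu_t\le\frac dt,\qquad\int e^{t|s^\mu|^2/4}\mu_t\le2^{d/2},\qquad\nabla\cdot s^\mu\ge-\frac dt. \tag{5}$$

**Lemma 1.** *Suppose $\operatorname{dist}(y_t,S)\le\rho$ with probability $\theta$. Then*

$$I(y_t;S)\ge\theta\log\frac1{Cn\rho^d}-\log2,\qquad\mathbb E\|q_t-p_t\|_1\ge2(\theta-Cn\rho^d).$$

*Proof.* Since $p$ is bounded, a point independent of $S$ lies within $\rho$ of $S$ with probability at most $Cn\rho^d$. Apply data processing to the indicator of this event, for relative entropy and for total variation. ∎

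The density of the sampler solves

$$-\partial_tq_t=\tfrac\eta2\Delta q_t-\tfrac{1+\eta}2\nabla\cdot(fq_t). \tag{6}$$

Its solution operator is Markov, so it preserves order and contracts $L^1$. When $f=s^n$, the function $p_{n,t}$ is a solution.

**Lemma 2.** *If $f$ is $C^2$ in $y$ with bounded derivatives on $\mathbb T\times[t,1]$, then*

$$\|q_t-p_{n,t}\|_1\le\|p_1-p_{n,1}\|_1+\int_t^1\big\|\nabla\cdot\big((f-s^n)p_{n,u}\big)\big\|_1\,du .$$

*Proof.* The difference $q_t-p_{n,t}$ solves (6) with the added source $-\frac{1+\eta}2\nabla\cdot((f-s^n)p_{n,t})$. Apply Duhamel's formula and $L^1$ contraction. ∎

**Proof of Proposition 1.** For $k=1$ we have $U_S=L(\cdot,P_n)$, so the optimum is $s^n$. Since $q_1\le Cp_{n,1}$, order preservation gives $q_t\le Cp_{n,t}$. Hence $\operatorname{dist}(y_t,S)\le t^{1/4}$ with probability tending to one as $t\to0$. Now apply Lemma 1. ∎

## B Proofs in Section 4

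### B.1 Rigidity of the Empirical Optimum

**Lemma 3.** *Let $h:\{1,\dots,n\}^k\to\mathbb R$ with $n\ge8k^4$. Let $U$ be the average of $h$ over tuples with distinct entries. Let $v_m$ be the mean of $m^{-k}\sum_{i\in T^k}h(i)$ over uniformly random $m$-subsets $T$. Then*

$$|U-v_n|\le\frac{8k^4}n\max_{1\le m\le n}|v_m| .$$

*Proof.* Write $(m)_j=m(m-1)\cdots(m-j+1)$. A tuple with $j$ distinct entries belongs to $T^k$ with probability $(m)_j/(n)_j$. Therefore $v_m=g(1/m)$, where

$$g(u)=\sum_{j=1}^kc_j\,u^{k-j}\prod_{i=1}^{j-1}(1-iu)$$

and $(n)_jc_j$ is the sum of $h$ over tuples with exactly $j$ distinct entries. Thus $\deg g<k$ and $g(0)=c_k=U$.

Let $N$ be the maximum of $|g|$ on $[0,1/(2k^2)]$. Markov's inequality states that a polynomial of degree at most $k$, on an interval of length $l$, satisfies $\max|g'|\le(2k^2/l)\max|g|$. Hence $|g'|\le4k^4N$ on our interval.

Every point of the interval is within $1/(8k^4)$ of some $1/m$ with $2k^2\le m\le n$. So $N\le\max_m|v_m|+N/2$. The claim follows from $|g(0)-g(1/n)|\le4k^4N/n$. ∎

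**Proof of Theorem 1.** Put $D=\|f-s^n\|_{P_n}$ and $E_\mu(g)=L(g,\mu)-L(s^\mu,\mu)$. Faithfulness makes $L(f,P_n)$ and $L(s^n,P_n)$ finite, so both losses are finite on every tuple from $S$. Apply Lemma 3 to $\ell(f;\cdot)-\ell(s^n;\cdot)$. Then $U\le\varepsilon$ and $v_n=E_{P_n}(f)\ge D^2/\Lambda$, which gives

$$D^2\le\Lambda\varepsilon+\frac\kappa\Lambda\max_m|v_m|. \tag{7}$$

Let $\mu$ be the empirical measure of the random subset $T$. Its mean is $P_n$, and $v_m$ is the mean of $E_\mu(f)-E_\mu(s^n)$. By faithfulness and (1), $0\le E_\mu(g)\le\Lambda J(g,\mu)$. Linearity in $\mu$ now gives

$$-\Lambda J^*\le v_m\le\Lambda J(f,P_n)=\Lambda(D^2+J^*).$$

Substituting into (7) and using $\kappa\le1/8$ proves the first claim.

Now suppose $\ell$ is convex. Let $g\ne g'$ lie within $\|\cdot\|_\mu$-distance $\rho$ of $s^\mu$, and set $g''=g+\rho(g-g')/\|g-g'\|_\mu$. Then $\|g''-s^\mu\|_\mu\le2\rho$, so convexity along this line gives

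$$\frac{E_\mu(g)-E_\mu(g')}{\|g-g'\|_\mu}\le\frac{E_\mu(g'')-E_\mu(g)}\rho\le4\Lambda\rho .$$

Apply this to $f$ and $s^n$, in both orders, with $\rho=\|f-s^n\|_\mu+J(s^n,\mu)^{1/2}$. Averaging over $T$ and using Cauchy–Schwarz yields $|v_m|\le4\Lambda(D^2+D\sqrt{J^*})$. By (7),

$$D^2\le\Lambda\varepsilon+\tfrac12D^2+4\kappa D\sqrt{J^*}\le\Lambda\varepsilon+\tfrac34D^2+16\kappa^2J^* .$$

This proves the second claim. ∎

### B.2 From Rigidity to Memorization

**Proof of Theorem 2.** Define

$$\operatorname{err}(u)=\int|\hat f-s^n|^2p_{n,u}\,dy,\qquad H(t)=\mathbb E\int_t^1\operatorname{err}(u)\,du .$$

Theorem 1 and (1) give $\int_0^1u^\gamma\operatorname{err}(u)\,du\le Cn^{-r}$. Hence

$$H(t)\le Cn^{-r}t^{-\gamma},\qquad\int_0^1t^{\gamma-1}H(t)\,dt\le Cn^{-r}. \tag{8}$$

For $\eta>0$, compare the sampler with the one that uses $s^n$ and starts from $p_{n,1}$. Both drifts are bounded on $[t,1]$, so Girsanov's theorem and data processing give

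$$\mathrm{KL}(p_{n,t}\|q_t)\le\mathrm{KL}(p_{n,1}\|p_1)+\frac1{2\eta}\int_t^1\operatorname{err}(u)\,du .$$

The first term on the right is at most the $\chi^2$ divergence, whose mean is $O(1/n)$. By Pinsker's and Jensen's inequalities,

$$\mathbb E\|q_t-p_{n,t}\|_1\le Cn^{-1/2}+C\sqrt{H(t)}. \tag{9}$$

*Part 2.* Take $t=n^{-\alpha}$ with $2/d<\alpha<r/\gamma$. By (8) and (9), $\mathbb E\|q_t-p_{n,t}\|_1\to0$. Thus $y_t$ is within $\sqrt t\log n$ of $S$ with probability tending to one. Lemma 1 gives $\mathcal E_n\to2$ and $\mathcal I_n\ge(\alpha d/2-1-o(1))\log n$. Let $\alpha$ increase to $r/\gamma$.

*Part 1.* Only $\gamma=rd/2$ remains. Let $Z=p_{n,t}-p_t$, where $t$ is small and $nt^{d/2}\ge1$. Then

$$\mathbb E\int Z^2=\frac{\|\varphi_t\|_2^2-\|p_t\|_2^2}n\ge\frac c{nt^{d/2}} .$$

At each $y$, $Z(y)$ averages $n$ independent centered variables whose sizes and variances are at most $Ct^{-d/2}$. Consequently $\mathbb E\int Z^4\le C(nt^{d/2})^{-2}$. Hölder's inequality gives

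$$\mathbb E\|Z\|_1\ge\frac{(\mathbb E\int Z^2)^{3/2}}{(\mathbb E\int Z^4)^{1/2}}\ge c\,(nt^{d/2})^{-1/2}.$$

For any deterministic density $g$, Jensen's inequality gives $\|p_t-g\|_1\le\mathbb E\|p_{n,t}-g\|_1$. Hence

$$\mathbb E\|p_{n,t}-g\|_1\ge\tfrac12\mathbb E\|Z\|_1\ge c\,(nt^{d/2})^{-1/2}. \tag{10}$$

Fix $\Theta>1$ and substitute $t=\theta n^{-2/d}$ in the second bound of (8). Since $\gamma=rd/2\ge d/2$, for large $n$ we get

$$\int_1^\Theta\theta^{d/2}H(\theta n^{-2/d})\,\frac{d\theta}\theta\le C,$$

with $C$ independent of $\Theta$. So some $\theta\in[1,\Theta]$ has $H(t)\le C\theta^{-d/2}/\log\Theta$. At this time, (9) and (10) imply

$$\mathbb E\|q_t-g\|_1\ge\theta^{-d/4}\big(c-C/\sqrt{\log\Theta}\big)-Cn^{-1/2}.$$

For a sufficiently large fixed $\Theta$, this is bounded away from zero. Taking $g=p_t$ proves the claim for $\mathcal E_n$. Taking $g=\mathbb Eq_t$ and applying Pinsker's inequality proves it for $\mathcal I_n$.

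*Part 3.* Let $F_u=\hat fp_{n,u}-\nabla p_{n,u}$. Cauchy–Schwarz gives $\|F_u\|_1\le\operatorname{err}(u)^{1/2}$, and tameness gives $\|\nabla^2F_u\|_1\le CK_nu^{-3/2}$. Taylor's formula shows that, for every $h>0$,

$$\|\partial_iF_u\|_1\le\frac2h\|F_u\|_1+\frac h2\|\partial_i^2F_u\|_1 .$$

Optimizing $h$ gives $\|\nabla\cdot F_u\|_1\le CK_n^{1/2}\operatorname{err}(u)^{1/4}u^{-3/4}$. By Lemma 2 and Hölder's inequality,

$$\mathbb E\|q_t-p_{n,t}\|_1\le Cn^{-1/2}+CK_n^{1/2}H(t)^{1/4}\log^{3/4}(1/t).$$

This tends to zero at $t=n^{-\alpha}$ for every $0<\alpha<r/\gamma$. Between times $t$ and $0$, the drift moves the sample by at most $2K_n\sqrt t$. The noise moves it by at most $\sqrt t\log n$ with probability tending to one. Thus $\operatorname{dist}(y_0,S)\le n^{-\alpha/2+o(1)}$ with probability tending to one. Apply Lemma 1 and let $\alpha$ increase to $r/\gamma$. ∎

**Remark.** The hypotheses of part 3 can always be met. Take $f=\nabla\log(p_{n,t}+n^{-4})$ for $t\ge n^{-2/\gamma}$, and $f=0$ otherwise. In the first range, splitting the Gaussian at $|\xi|^2=C\log n$ gives

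$$t^{j/2}|\nabla^jp_{n,t}|\le C(\log n)^{j/2}(p_{n,t}+n^{-4}),\qquad j\le3,$$

so $f$ is tame. Cauchy–Schwarz and (5) give $\|f-s^n\|_{P_n}^2=O(n^{-2})$. Lemma 3 and the bounds on $v_m$ above then give $U_S(f)-U_S(s^n)=O(n^{-r})$.

## C Proofs in Section 5

### C.1 The Two-Point Objective and Its Optimum

**Proof of Proposition 2.** Constants in this proof do not depend on $p$.

*Step 1: faithfulness and convexity.* For every $\mu$ we have $|a(h)|\le\|h\|_\Omega\le C\|h\|_\mu$ and $a(s^\mu)=0$. By (5),

$$u_t(h,x)^2\le d\,t\int|h(y,t)|^2\varphi_t(y-x)\,dy. \tag{11}$$

Take $M\ge1$ and $t_0<1/2$, and put $N=\int_0^{t_0}t^{\gamma-1-2\beta}M_t\,dt$. Since $2\beta<\gamma$, for fixed $M$ we have $N\to0$ as $t_0\to0$. Using $\chi(v)\le v^2$ for $A$, and (3) for $B$, we get

$$|A(f,x)|\le CN\|f-s^\mu\|_\mu^2,\qquad\Big|\iint B\,d\mu\,d\mu\Big|\le C\delta\|f-s^\mu\|_\mu^2. \tag{12}$$

The second derivative of $A(\cdot,x)$ in a direction $h$ is bounded in absolute value by

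$$C\int_0^{t_0}t^{\gamma-1}\Big(M_tt^{-2\beta}a(h)^2+t^{-\beta}|a(h)u_t(h,x)|+\frac{u_t(h,x)^2}{M_t}\Big)dt\le C\Big(N+\sqrt N+\frac1M\Big)\|h\|_x^2 .$$

Here we used (11), and Cauchy–Schwarz for the middle term. When $b=1$, $B/\delta$ is a cubic polynomial on $L^2(\Omega)$ with uniformly bounded coefficients, times a smooth cutoff of bounded support. The second derivative of $B$ is therefore at most $C\delta\|h\|_x^2$ in absolute value.

Fix $\epsilon\in(0,1/6]$ with $(1-2\epsilon)^{-1}\le\Lambda$. Choose $M$ large, then $t_0$ and $\delta$ small, so that the coefficients in (12) and in both second derivative bounds are at most $\epsilon$. The terms $A$ and $B$ are bounded and vanish at $s^\mu$. Thus (1) and (12) prove faithfulness.

The first term of (4) has second derivative $2\|h\|_x^2$ on the subspace where it is finite, and is $+\infty$ elsewhere. So (4) is convex when $b=1$.

*Step 2: localization.* Put $D=\|f-s^n\|_{P_n}$ and $\bar G(f)=n^{-1}\sum_iG(f;x_i,x_i)$. Adding and subtracting the diagonal terms of $B$, and using (12), gives

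$$\tfrac12D^2\le U_S(f)-J^*+\frac{\delta\,\zeta(\|f\|_\Omega^2)\,\psi(a(f))\,\bar G(f)}{n-1}\le\tfrac32D^2. \tag{13}$$

We have $0\le\bar G\le C$ wherever the cutoff is nonzero. Suppose $U_S(f)\le U_S(s^n)=J^*$. Then (13) forces $a(f)\ge0$ and $D^2\le CD^b/n$. With $a_n=n^{-1/(2-b)}$, we obtain

$$D\le Ca_n,\qquad0\le a(f)\le C_1a_n .$$

In particular, $\zeta(\|f\|_\Omega^2)=1$ for large $n$.

*Step 3: minimization at fixed $a(f)$.* Fix $a\in[0,C_1a_n]$, replace $\zeta$ by $1$, and minimize over $\{f:a(f)=a\}$. The problem separates into the regions $t<1/2$ and $\Omega$.

On $t<1/2$ it is strictly convex, by the second derivative bound for $A$. Set

$$f^a=(1-\chi(at^{-\beta}))s^n .$$

The factor $\chi$ is nonzero only for $t\le a^{1/\beta}\le Cn^{-\alpha}$. For large $n$, such $t$ satisfy $t<t_0$ and $M_t\ge c\log n$. Since $\varphi_t(\cdot-x_i)\le np_{n,t}$, Jensen's inequality and (5) give

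$$\frac t4\int|s^n|^2\varphi_t(y-x_i)\,dy\le\log(2^{d/2}n).$$

By (11), $|u_t(f^a,x_i)|\le C\sqrt{\log n}\le M_t$ wherever $\chi\ne0$, so $\sigma'=1$ there. By (2), the derivative of the loss at $f^a$, in a direction $h$ supported on $t<1/2$, is

$$2\int_0^{1/2}t^\gamma\int\big\langle f^ap_{n,t}-(1-\chi(at^{-\beta}))\nabla p_{n,t},\,h\big\rangle\,dy\,dt=0 .$$

Hence $f^a$ is the unique minimizer on this region.

On $\Omega$, let $w$ be the average of $\varphi_t(y-x_i)\varphi_t(y-x_j)$ over $i\ne j$. Up to a term that is constant for fixed $a$, the loss is

$$\int_\Omega\Big[(t^\gamma p_{n,t}+\delta a^bw)|f|^2-\langle f,\,2t^\gamma\nabla p_{n,t}+\delta a^b\nabla w\rangle\Big]dy\,dt .$$

Its unique minimizer subject to $a(f)=a$ is

$$f^a=s^n+\frac{\delta a^b(\frac12\nabla w-ws^n)+\lambda\mathbf e_1}{t^\gamma p_{n,t}+\delta a^bw},$$

where $\mathbf e_1$ is the first basis vector and $\lambda$ is a Lagrange multiplier. We have $w=p_{n,t}^2+O(1/n)$, together with two spatial derivatives. Thus $\frac12\nabla w-ws^n$ and its gradient are $O(1/n)$, and the constraint gives $\lambda=O(a_n)$. So $f^a-s^n$ and its gradient are $O(a_n)=O(n^{-1/2})$ on $\Omega$. In particular, the cutoff equals $1$ at $f^a$ too.

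The map $a\mapsto U_S(f^a)$ is continuous on $[0,C_1a_n]$ by dominated convergence, and $f^0=s^n$. With Step 2, this shows that optima exist and that each is some $f^{\hat a}$. Put $\tau=\hat a^{1/\beta}$, so that $\tau\le Cn^{-\alpha}$. We always use the version of $f^{\hat a}$ given by these formulas, which is smooth in $y$.

*Step 4: the lower bound on $\tau$.* The one-dimensional wrapped Gaussian is even and strictly decreasing on $[0,1/2]$. Its logarithmic derivative therefore has a strictly negative inner product with $\sin2\pi y$. It follows that $\int_\Omega(s^x)^{(1)}z(y)\,dy\,dt=c_0z(x)$ for a constant $c_0\ne0$. Hence, for every $f$,

$$\bar G(f)\ge\frac cn\sum_i\|f-s^{x_i}\|_\Omega^2\ge\frac c{n^2}\sum_{i,j}\|s^{x_i}-s^{x_j}\|_\Omega^2\ge cV .$$

For $f=s^n+\lambda\mathbf e_1\mathbf 1_\Omega$ with $0\le\lambda\le1$, (13) gives

$$U_S(f)-J^*\le\tfrac32\lambda^2-c_1\lambda^bV/n .$$

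At $\lambda=(c_1V/(3n))^{1/(2-b)}$, the right side is $-c_1\lambda^bV/(2n)$. On the other hand, (13) gives $U_S(\hat f)-J^*\ge-C\hat a^b/n$. Therefore $\hat a\ge cV^{1/b+1/(2-b)}a_n$, which is the required bound on $\tau$. ∎

### C.2 Generalization of the Optimum

**Proof of Theorem 3.** Put $\tau'=2^{-1/\beta}\tau$, which is positive almost surely. The drift vanishes for $t\le\tau'$, so the sampler is defined up to $t=0$. Suprema below include $t=0$.

*Step 1: a density bound.* On $\Omega$ the divergence of $\hat f$ is bounded, so the maximum principle gives $q_t\le C\le C'p_{n,t}$. On $[\tau,1/2]$ we have $\hat f=s^n$, so $q_t\le C'p_{n,t}$ persists. For $t\le\tau$, (5) and (6) give

$$-\frac{d}{dt}\|q_t\|_2^2\le-\tfrac{1+\eta}2\int(\nabla\cdot\hat f)\,q_t^2\le\frac{d}{t}\,\mathbf 1\{t\ge\tau'\}\,\|q_t\|_2^2 .$$

The ratio $\tau/\tau'$ is constant, and $\|p_{n,t}\|_2$ is nonincreasing in $t$. Therefore

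$$\sup_t\|q_t\|_2^2\le C\|p_{n,\tau}\|_2^2. \tag{14}$$

*Step 2: the information bound.* We have $V=2(1-|n^{-1}\sum_iz(x_i)|^2)$. Since $p$ is a density, $v_0=1-|\mathbb Ez(x_1)|^2$ is positive. By Hoeffding's inequality, the event $\mathcal G=\{V\ge v_0\}$ fails with probability at most $Ce^{-cn}$. On $\mathcal G$,

$$2\tau_n\le\tau'\le\tau\le C\tau_n$$

for a deterministic $\tau_n=cn^{-\alpha}$. Set $\rho_n=n^{\alpha d/2-1}$. Then

$$\mathbb E\|p_{n,\tau_n}-p_{\tau_n}\|_2^2\le\|\varphi_{\tau_n}\|_2^2/n\le C\rho_n. \tag{15}$$

With (14), this gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\sup_t\|q_t\|_2^2\big]\le C(1+\rho_n). \tag{16}$$

For every training set with $V>0$, (14) and Proposition 2 give $0\le\log\|q_t\|_2^2\le C\log(2n/V)$. Also $V\ge|z(x_1)-z(x_2)|^2/n^2$, so boundedness of $p$ implies $\mathbb E\log^2(2n/V)\le C\log^2n$. By Cauchy–Schwarz,

$$\mathbb E\big[\mathbf 1_{\mathcal G^c}\sup_t\log\|q_t\|_2^2\big]\to0. \tag{17}$$

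For any deterministic density $g$, we have $I(y_t;S)\le\mathbb E\,\mathrm{KL}(q_t\|g)$. For $g=1$, Jensen's inequality gives $\mathrm{KL}(q_t\|1)\le\log\|q_t\|_2^2$. Now (16) and (17) yield $\mathcal I_n\le\log(1+\rho_n)+O(1)$, which is the first claim.

*Step 3: the excess risk.* Define

$$\omega(h)=\sup_{0<u\le h}\big(\|p_u-p\|_1+u\|\Delta p_u\|_1\big).$$

Both operators in this definition are uniformly bounded on $L^1$. Approximating $p$ by smooth functions therefore shows that $\omega(h)\to0$ as $h\to0$. Their kernels on $\mathbb R^d$ have zero mass and zero first moment. So Taylor's formula gives $\omega(h)\le Ch^{\nu/2}$ when $p$ is Hölder of order $\nu\le2$.

Work on $\mathcal G$, and put $Z=\|p_{n,\tau_n}-p_{\tau_n}\|_1$. For $u\ge\tau'$, convolving with $\varphi_{u-\tau_n}$ gives

$$\|p_{n,u}-p_u\|_1\le Z,\qquad u\|\Delta p_{n,u}\|_1\le CZ+\omega(u).$$

The integrand in Lemma 2 is $O(n^{-1/2})$ on $[1/2,1]$, zero on $[\tau,1/2)$, and at most $\|\Delta p_{n,u}\|_1$ on $[\tau',\tau]$. Thus, for $t\ge\tau'$,

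$$\|q_t-p_t\|_1\le C\big(Z+n^{-1/2}+\omega(\tau)\big).$$

For $t<\tau'$ we have $q_t=q_{\tau'}*\varphi_{\eta(\tau'-t)}$, with $\varphi_0=\delta_0$. This adds at most $2\omega(2\tau')$ to the bound. Off $\mathcal G$ the error is at most $2$. Using (15), we conclude that

$$\mathcal E_n\le C\big(\sqrt{\rho_n}+\omega(Cn^{-\alpha})\big).$$

This proves both claims about $\mathcal E_n$.

*Step 4: vanishing information.* Suppose $\alpha<2/d$. Fix $\epsilon\in(0,1)$ and take $g=(p_t+\epsilon)/(1+\epsilon)$. Since $\log(1+v)\le\sqrt v$,

$$\log(q_t/g)\le\epsilon+\sqrt{|q_t-p_t|/\epsilon}\,.$$

Cauchy–Schwarz and (16) give

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(q_t\|g)\big]\le\epsilon+C\sqrt{\mathcal E_n/\epsilon}\,.$$

On $\mathcal G^c$, use $\mathrm{KL}(q_t\|g)\le\log(2/\epsilon)+\log\|q_t\|_2^2$ and (17). All these bounds are uniform in $t$, so $\limsup\mathcal I_n\le\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
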